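# A Single Connectome Determines the Geometry of Plasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometry of synaptic plasticity decides how a learning signal becomes a weight change: additively, multiplicatively, or in some other way. Pogodin et al. (2024) proposed to infer it by finding the coordinates in which weight changes look Gaussian. This requires measurements before and after learning, and its justification comes from linearized regression. Here we prove that one measurement after learning is enough, provided we know which neurons each synapse connects. We construct an estimator that recovers the mirror map nonparametrically when the initial weights are i.i.d. from an unknown distribution. It uses no information about the task, loss or architecture, and it needs neither Gaussian nor small changes. Under regularity conditions its error is $O(T/(\sigma^2\sqrt K))$, where $K$ is the number of observed synapses per neuron, $\sigma$ is the typical learned change, and $T$ bounds the max norm of the matrix of changes. We show that this rate is optimal by constructing additive and multiplicative learners with identical final weights. When $\sigma$ is of order one, even observing the initial weights cannot improve the rate.

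## 1 Introduction

A gradient-based account of learning in the brain has to specify a distance between synaptic states. Euclidean distance gives additive updates, negative entropy gives multiplicative ones, and there are infinitely many other options. Which one the brain uses is an empirical question.

Pogodin et al. (2024) approached this question through mirror descent. They proved that, for the linearized solution of a regression problem with $D$ weights and $o(D^{1/(5+\delta)})$ examples, weight changes are asymptotically Gaussian in the dual space. Their simulations suggest that Gaussianity can then single out the true geometry. They also found an obstacle: a measured histogram of spine volumes (Dorkenwald et al., 2022) is fitted by two very different geometries with different initializations. They therefore called for measurements before and after learning. Electron microscopy, however, can examine a piece of tissue only once.

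Here we show that the missing information is in the wiring diagram. Synapses that share a neuron also share activity and error signals, so what they learn is structured, while their initial weights are not. This makes it possible to sort synapses by how much they have learned. The weight distributions of the resulting groups are translates of one another in the true dual space, and this property identifies that space. We turn this observation into an estimator with a finite-size guarantee (Theorem 1), and prove that no estimator has a better rate (Theorem 2).

### 1.1 Related work

The role of the metric in models of plasticity is discussed by Surace et al. (2020) and Kreutzer et al. (2022). Loewenstein et al. (2011) found multiplicative spine dynamics by repeated imaging, and Nayebi et al. (2020) trained classifiers to recognize learning rules in simulated networks. Low-rank structure in learned changes is studied by Schuessler et al. (2020) and Pellegrino et al. (2023). We know of no earlier guarantee for recovering an unknown geometry from weights when the task is unknown.

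Statistically, our problem is a transformation model (Box & Cox, 1964; Kruskal, 1965). Horowitz (1996) and Chiappori et al. (2015) recover an unknown transformation by comparing derivatives of a conditional distribution function, and we use their identification principle. Their methods rely on observed covariates that are exogenous to the noise. Our covariate is the learned change. It is unobserved, and it is a function of the noise, because learning depends on the initial weights.

The closest matrix model is that of Ganti et al. (2015), who estimate the entries of a monotonically transformed low-rank matrix under independent additive noise. Our first step is of that type. Its output is distorted by the unknown initial distribution, so it does not give the geometry by itself. Its efficient version adapts the Isotron (Kalai & Sastry, 2009; Kakade et al., 2011). Our uniform bound uses the max-norm argument of Srebro & Shraibman (2005).

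## 2 Mirror descent framework

Consider $n$ neurons and a fixed set $\mathcal E\subset[n]^2$ of $D$ observed synapses, with $K=D/n\ge1$. The graph is arbitrary and may be part of a larger network. For an array $A\in\mathbb R^{\mathcal E}$, write $\langle A\rangle=D^{-1}\sum_eA_e$ and $\|A\|=\langle A^2\rangle^{1/2}$. Functions act on arrays entrywise.

A potential $\sum_e\phi(w_e)$ has the strictly increasing *mirror map* $f=\phi'$. Gradient descent has $f(w)=w$, and exponentiated gradient has $f(w)=\log w$ up to a constant. Plasticity adds products of a postsynaptic signal $\delta_i^t$ and a presynaptic activity $x_j^t$ in the dual space, so the final weights satisfy

$$f(w_e)=z_e+\Delta_e,\qquad z_e=f(w^0_e),\qquad \Delta_{ij}=\sum_t\eta_t\,\delta_i^t\,x_j^t. \tag{1}$$

This equation is exact for three-factor Hebbian rules, and for mirror descent with backpropagation in deep or recurrent networks. The signals may depend on the initial weights in any way.

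### 2.1 Complexity of learned changes

We measure the structure in $\Delta$ by the max norm

$$\gamma(A)=\inf\Big\{\max_i\|\mathbf a_i\|_2\,\max_j\|\mathbf b_j\|_2:\ A_{ij}=\mathbf a_i^\top\mathbf b_j\ \text{ for all }(i,j)\in\mathcal E\Big\}.$$

It is computable by semidefinite programming, and $\gamma(A)\ge\max_e|A_e|$.

**Deep networks.** If all signals in (1) are bounded by one, then $\gamma(\Delta)\le\sum_t\eta_t$. This holds for any depth, any number of examples and any amount of feature learning.

**Low-dimensional activity.** If presynaptic activity stays in an $N$-dimensional subspace, the matrix $\sum_t\eta_t\delta^t(x^t)^\top$ has rank at most $N$. Then $\gamma(\Delta)$ is at most $\sqrt N$ times its largest absolute entry (Linial et al., 2007), however long learning lasts.

## 3 Synaptic geometry from one snapshot

We estimate $f$ on a window of weights, rescaled to $[0,1]$. The geometry determines $f$ only up to a positive affine map, so we set $f(0)=0$ and $f(1)=1$. The data are the final weights clipped to the window, denoted $y_e$. We compare geometries by

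$$\operatorname{dist}(f,g)=\int_0^1|f^\natural-g^\natural|,\qquad f^\natural=\frac{f-\int_0^1 f}{\int_0^1|f-\int_0^1 f|}.$$

Fix a regularity constant $\kappa\ge2$. For an amplitude $\sigma\in(0,1]$ and a budget $T\ge\sigma$, define

$$\varepsilon=\frac{T}{\sigma^2\sqrt K}.$$

Write $\|\cdot\|_{C^k}$ for the largest supremum norm among derivatives of orders $0,\dots,k$. Our assumptions are:

- **(A1)** On $[0,1]$, $f$ is $C^2$, with $1/\kappa\le f'\le\kappa$ and $|f''|\le\kappa$.
- **(A2)** The $z_e$ are i.i.d. with an unknown density $p$, where $\|p\|_{C^4}\le\kappa$ and $p\ge1/\kappa$ on $[0,1]$.
- **(A3)** $\gamma(\Delta)\le T$ and $\langle|\Delta|\rangle\le\kappa\sigma$.
- **(A4)** There is an unknown density $\nu$ with median $0$, $\nu(0)\ge1/\kappa$ and $\|\nu\|_{C^3}\le\kappa$, such that $|\langle\chi(\Delta/\sigma)\rangle-\int\chi\nu|\le\kappa\varepsilon$ whenever $\|\chi\|_{C^2}\le1$.

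The last assumption says that learned changes are graded. A Gaussian histogram is one example. A fixed nonzero median can be moved into $z$.

The estimator has two steps.

**Step 1: score the synapses.** For a constant $\lambda=\lambda(\kappa)$, minimize

$$J(u,L)=\|y-u(L)\|^2+\lambda\,\gamma(L)/\sqrt K \tag{2}$$

over arrays $L$ and 1-Lipschitz functions $u:\mathbb R\to[0,1]$. Put $S=u(L)$. Let $s_\pm$ be the empirical quantiles of $S$ at levels $\frac12\pm\beta$, where $\beta=1/(32\kappa^3)$. Define $\hat\sigma=s_+-s_-$ and the scores $r_e=(S_e-s_-)/\hat\sigma$.

**Step 2: find how weights move with the score.** For functions $V(y)$, $U(r)$, $R(r)$ and a test function $\Psi(y,r)$, put

$$\mathcal G\Psi=\hat\sigma\,V\,\partial_y\Psi+U\,\partial_r\Psi+R\,\Psi. \tag{3}$$

Choose $(V,U,R)$ to minimize $\sup_\Psi|\langle\mathcal G\Psi(y,r)\rangle|$, over convex classes given in Appendix A. Output $\hat f(w)=\int_0^w dy/V(y)$. (If $\hat\sigma=0$, output the identity.)

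The function $V$ estimates $1/f'$, the response of a synapse of a given size to a unit learning signal. Neither step needs $\sigma$ or $T$.

**Theorem 1.** *Assume (A1) and (A2). With probability at least $1-e^{-n}$ over the initial weights, simultaneously for all $\Delta,\sigma,T$ that satisfy (A3) and (A4),*

$$\operatorname{dist}(\hat f,f)\le C(\kappa)\,\frac{T}{\sigma^2\sqrt K}.$$

*If also $\max_e|\Delta_e|\le1$ and $p\ge1/\kappa$ on $[-1,2]$, a polynomial-time version of the estimator has the same guarantee.*

*Proof sketch.* Arrays of small max norm are too few to correlate with i.i.d. initial weights. So $z_e$ and $\Delta_e$ look independent across synapses, even though $\Delta$ depends on $z$. It follows that the score estimates a monotone function of $\Delta_e$ with root mean square error $O(\sqrt\varepsilon)$. The optimality conditions of (2) cancel the first-order effect of this error, leaving $O(\varepsilon)$. Finally, integration by parts shows that (3) has mean zero for $V=1/f'$ and suitable $U,R$. Explicit test functions show that every approximate solution is close to a multiple of this one. ∎

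The full proof is in Appendices A and B.

**What the bound says.** Suppose activity is $N$-dimensional and the entries of the update matrix are $O(\sigma)$. Then we can take $T=O(\sigma\sqrt N)$, and the error is $O(\sigma^{-1}\sqrt{N/K})$. For changes comparable to the initial spread, the geometry is recovered whenever $N=o(K)$.

**Other learning rules.** The theorem is uniform in $\Delta$. It does not require a loss function, convergence, or any distribution of inputs. Independent, identically distributed fluctuations in the dual space can be included in $z$.

**Lazy and rich regimes.** Nothing is linearized, and both $\sigma\asymp1$ and $\sigma\to0$ are covered. For a fixed ratio $T/\sigma$, larger changes make the problem easier.

## 4 Limits of inference

The rate in Theorem 1 is optimal jointly in $T$, $\sigma$ and $K$, with no logarithmic gap.

**Theorem 2.** *There are absolute constants $\kappa,c>0$ such that the following holds for the all-to-all network, $K=n$, whenever $\varepsilon\le1$. In each part, both models satisfy (A1)–(A3), and each satisfies (A4) with probability at least $0.99$.*

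*(a) Let $N$ divide $K$, and let $T=\sigma\sqrt N$. There are an additive learner and a multiplicative learner, each trained on $N$ input patterns, whose final weights are identical and whose mirror maps are at distance at least $c\varepsilon$.*

*(b) For any $T\ge\sigma$, there are two models whose initial and final weights are both identical and whose mirror maps are at distance at least $c\sigma\varepsilon$.*

By the triangle inequality, every estimator errs by at least half the stated distance, with probability at least $1/2$, in one of the two models. Part (a) matches Theorem 1. At $\varepsilon\asymp1$, it shows that even gradient descent and exponentiated gradient can be indistinguishable. Part (b) shows that, for $\sigma\asymp1$, a second snapshot improves the worst-case error by at most a constant factor.

Some condition like (A4) is necessary. If every $\Delta_e$ is a multiple of $h$, then $f$ and $f+k\circ f$ explain the same weights with the same $\Delta$, for any small smooth $h$-periodic function $k$. Smoothness of the histogram, however, is not needed for identification.

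**Proposition 3.** *Fix $f$ and $p$ satisfying (A1) and (A2), with $p>0$ everywhere. Consider networks with $K\to\infty$ and $\gamma(\Delta)=o(\sqrt K)$. Suppose the histogram of $\Delta$ converges weakly to a law whose support has a finite accumulation point. On the events of Theorem 1, the joint histogram of $(y_e,S_e)$ converges to a limit that determines $f$ on the window.*

Both results are proved in Appendix C.

## 5 Discussion

A histogram of synaptic weights can leave the geometry of plasticity ambiguous. The same weights, labelled by their pre- and postsynaptic neurons, determine it to an accuracy set by the single number $T/(\sigma^2\sqrt K)$. The signature of the true dual space is that learned changes are independent of initial weights across synapses. This property survives in nonlinear networks and for non-Gaussian changes.

The results have limits. We assume i.i.d. initial weights, as do Pogodin et al. (2024), so an application should use one class of synapses at a time. We do not model measurement noise or weight-dependent pruning. Our constants are not optimized, and we have not run the estimator on data. Finally, $K$ counts *observed* connections per neuron, so the bound favours dense reconstructions of local circuits.

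## References

- G. Box, D. Cox. An analysis of transformations. *JRSS B*, 1964.
- P.-A. Chiappori, I. Komunjer, D. Kristensen. Nonparametric identification and estimation of transformation models. *J. Econometrics*, 2015.
- S. Dorkenwald et al. Binary and analog variation of synapses between cortical pyramidal neurons. *eLife*, 2022.
- R. Ganti, L. Balzano, R. Willett. Matrix completion under monotonic single index models. *NeurIPS*, 2015.
- J. Horowitz. Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. *Econometrica*, 1996.
- S. Kakade, A. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*, 2011.
- A. Kalai, R. Sastry. The Isotron algorithm: high-dimensional isotonic regression. *COLT*, 2009.
- E. Kreutzer, W. Senn, M. Petrovici. Natural-gradient learning for spiking neurons. *eLife*, 2022.
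- J. Kruskal. Analysis of factorial experiments by estimating monotone transformations of the data. *JRSS B*, 1965.
- N. Linial, S. Mendelson, G. Schechtman, A. Shraibman. Complexity measures of sign matrices. *Combinatorica*, 2007.
- Y. Loewenstein, A. Kuras, S. Rumpel. Multiplicative dynamics underlie the emergence of the log-normal distribution of spine sizes in the neocortex in vivo. *J. Neuroscience*, 2011.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- A. Nayebi, S. Srivastava, S. Ganguli, D. Yamins. Identifying learning rules from neural network observables. *NeurIPS*, 2020.
- A. Pellegrino, N. A. Cayco-Gajic, A. Chadwick. Low tensor rank learning of neural dynamics. *NeurIPS*, 2023.
- R. Pogodin, J. Cornford, A. Ghosh, G. Gidel, G. Lajoie, B. Richards. Synaptic weight distributions depend on the geometry of plasticity. *ICLR*, 2024.
- F. Schuessler, F. Mastrogiuseppe, A. Dubreuil, S. Ostojic, O. Barak. The interplay between randomness and structure during learning in RNNs. *NeurIPS*, 2020.
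- N. Srebro, A. Shraibman. Rank, trace-norm and max-norm. *COLT*, 2005.
- S. Surace, J.-P. Pfister, W. Gerstner, J. Brea. On the choice of metric in gradient-based theories of brain function. *PLoS Computational Biology*, 2020.

# Appendices

## A Recovery of the mirror map

The proof has five steps.

- **Lemma 1** shows that initial weights look independent of every array of small max norm. It is the only probabilistic step.
- **Lemma 2** shows that the fit in Step 1 is accurate and calibrated.
- **Lemma 3** transfers these facts to the scores.
- **Lemma 4** replaces the average in Step 2 by an expectation in an ideal model.
- **Lemma 5** solves the ideal model and gives a linear constraint on $V$.

**Setup.** Constants $c,C>0$ depend only on $\kappa$. Since $\operatorname{dist}\le2$, we may assume that $\varepsilon$ is below a small constant. From $\sigma\le\min(1,T)$ and $\varepsilon\le1$ we get

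$$K^{-1/2}\le\sigma\le T\le\sqrt K,\qquad K^{-1/2}\le\sigma\varepsilon,\qquad K^{-1}\le\sigma^2\varepsilon=T/\sqrt K.$$

Call a function *regular* if it is bounded by 1 and 1-Lipschitz in each argument. Let $\psi=f^{-1}$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Then $y=\psi(z+\Delta)$, and $\psi$ is nondecreasing and $\kappa$-Lipschitz. Define

$$m(\ell)=\int\psi(z+\ell)\,p(z)\,dz,\qquad \xi=y-m(\Delta).$$

Since $m'(\ell)=\int_0^1\psi'(x)p(x-\ell)\,dx$, the function $m$ is nondecreasing and its first four derivatives are bounded by $\kappa$.

The *candidates* in Step 2 are triples of functions on $[0,1]$ with

$$1/\kappa\le V\le\kappa,\qquad \operatorname{Lip}(V)\le\kappa^3,\qquad \|U\|_{C^2},\|R\|_{C^2}\le C_0,$$

where $C_0=C_0(\kappa)$ is fixed in Lemma 5. The *tests* are the functions $\Psi$ on $[0,1]\times\mathbb R$ such that:

1. $\partial_y^j\partial_r^k\Psi$ is continuous and bounded by 1 for $j\le2$ and $k\le3$;
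2. $\Psi=0$ for $r\notin(0,1)$, and $\partial_y\Psi=0$ for $y\in\{0,1\}$;
3. $\Psi^\circ(r)=D^{-1}\sum_e\Psi(y_e,r)$ satisfies $\|\Psi^\circ\|_{C^3}\le\hat\sigma$.

We set $\mathcal G\Psi=0$ for $r\notin[0,1]$. Step 1 has a minimizer by compactness. Step 2 need only be solved to within $K^{-1/2}$.

**Lemma 1.** *With probability at least $1-e^{-n}$, for all arrays $A,L$ and all regular $\Phi$ on $[0,1]\times\mathbb R$,*

$$\Big|\Big\langle\Phi(\psi(z+A),L)-\int\Phi(\psi(x+A),L)\,p(x)\,dx\Big\rangle\Big|\le C\,\frac{1+\gamma(A)+\gamma(L)}{\sqrt K}.$$

*Proof.* Fix $t\in[1,\sqrt K]$, and let $\epsilon_e$ be independent random signs. Grothendieck's inequality, whose constant is below 2, and the sub-Gaussian maximal inequality give

$$\mathbb E\sup_{\gamma(A)\le t}\sum_e\epsilon_eA_e\le2t\;\mathbb E\max_{a,b\in\{\pm1\}^n}\sum_{(i,j)\in\mathcal E}\epsilon_{ij}a_ib_j\le4t\sqrt{nD}.$$

We also use the contraction inequality of Maurer (2016). For $\Lambda$-Lipschitz functions $h_e:\mathbb R^2\to\mathbb R$ and any set of arrays $v$,

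$$\mathbb E\sup_v\sum_e\epsilon_eh_e(v_e)\le\sqrt2\,\Lambda\;\mathbb E\sup_v\sum_{e,k}\epsilon_{ek}v_{ek}.$$

Fix $\Phi$. Let $X_\Phi$ be the supremum of the signed average in the lemma over $\gamma(A),\gamma(L)\le t$. Symmetrization, followed by contraction conditional on $z$, gives $\mathbb EX_\Phi\le Ct/\sqrt K$. Changing one $z_e$ changes $X_\Phi$ by at most $2/D$. By McDiarmid's inequality, $X_\Phi$ exceeds its mean by $s/\sqrt K$ with probability at most $e^{-s^2n/2}$.

Only the restriction of $\Phi$ to $[0,1]\times[-t,t]$ matters. The regular functions on this rectangle have a $(t/\sqrt K)$-net, in the supremum norm, of log-cardinality at most $Ct/(t/\sqrt K)^2\le CK\le Cn$. Take $s$ to be a large constant. Apply a union bound over the net, both signs, and the at most $n$ powers of two $t\in[1,\sqrt K]$.

Given $A$ and $L$, use the least power of two $t\ge\max(1,\gamma(A),\gamma(L))$. If $t>\sqrt K$, the claim is trivial. ∎

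From now on we work on this event. The bound is uniform, so functions and arrays may depend on the data.

**Lemma 2.** *The minimizer of (2) satisfies $\gamma(L)\le CT$ and $\|S-m(\Delta)\|^2\le C\sigma^2\varepsilon$. For every 1-Lipschitz $\chi$, it also satisfies $|\langle(y-S)\chi(S)\rangle|\le C\sigma^2\varepsilon$.*

*Proof.* **Noise.** For regular $u_1,u_2$ and $F=u_1(L_1)-u_2(L_2)$, we claim that

$$|\langle\xi F\rangle|\le C_1\big(T+\gamma(L_1)+\gamma(L_2)+\|F\|\big)/\sqrt K. \tag{4}$$

If $L_1\ne0$, put $B=\min(1,\gamma(L_1))$, so that $|u_1(L_1)-u_1(0)|\le2B$. Apply Lemma 1 to the arrays $\Delta$ and $L_1/B$ and the function $y\cdot(u_1(Bs)-u_1(0))/(2B)$, with the second factor clipped to $[-1,1]$. This gives

$$|\langle\xi\,(u_1(L_1)-u_1(0))\rangle|\le C(T+\gamma(L_1))/\sqrt K.$$

The same holds for $u_2$. The remaining constant obeys $|u_1(0)-u_2(0)|\le\min(2,\|F\|+\gamma(L_1)+\gamma(L_2))$, and $|\langle\xi\rangle|\le C(1+T)/\sqrt K$. This proves (4).

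**Accuracy.** For any pair $(u,L)$, let $d=\|u(L)-m(\Delta)\|$ and $Q=d^2+\gamma(L)/\sqrt K$. Then

$$J-\|\xi\|^2=d^2-2\langle\xi\,(u(L)-m(\Delta))\rangle+\lambda\gamma(L)/\sqrt K.$$

Set $\lambda=2C_1+1$. Apply (4) with $u_2=m(\cdot/\kappa)$ and $L_2=\kappa\Delta$, and use $2C_1d/\sqrt K\le d^2/2+2C_1^2/K$. We obtain

$$Q/2-C\sigma^2\varepsilon\le J-\|\xi\|^2\le CQ+C\sigma^2\varepsilon.$$

The pair $(u_2,L_2)$ has $Q\le\kappa\sigma^2\varepsilon$. Hence the minimizer has $Q\le C\sigma^2\varepsilon$, which gives the first two claims.

**Calibration.** Clip $u+t\,\chi\circ u$ to $[0,1]$; this cannot increase its squared error. The result is $(1+|t|)$-Lipschitz, so it is admissible in (2) after rescaling $L$ by $1+|t|$. Optimality and $t\to0^\pm$ give $2|\langle(y-S)\chi(S)\rangle|\le\lambda\gamma(L)/\sqrt K$. ∎

Put $b=1/(2\kappa^2)$ and $I=[-b,b]$, and define

$$\theta_e=\frac{\Delta_e}\sigma,\qquad \mu(\theta)=\frac{m(\sigma\theta)-s_-}{\hat\sigma},\qquad \mathbb E_\theta\,g=\int g(\psi(z+\sigma\theta))\,p(z)\,dz.$$

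For $\theta\in I$ and $x\in[0,1]$, each of $\nu(\theta)$, $p(x-\sigma\theta)$ and $m'(\sigma\theta)$ is at least $1/(2\kappa)$.

**Lemma 3.** *We have $c\sigma\le\hat\sigma\le C\sigma$. The first four derivatives of $\mu$ are bounded by $C$, $\mu'\ge c$ on $I$, and $\mu^{-1}([0,1])\subset[-b/4,b/4]$. For regular $\Phi$ and $\chi$,*

$$|\langle\Phi(y_e,r_e)-\mathbb E_{\theta_e}\Phi(\cdot,r_e)\rangle|\le C\sigma\varepsilon, \tag{5}$$

$$\langle(r_e-\mu(\theta_e))^2\rangle\le C\varepsilon,\qquad |\langle(r_e-\mu(\theta_e))\chi(r_e)\rangle|\le C\varepsilon. \tag{6}$$

*Proof.* Let $F_\nu$ be the distribution function of $\nu$. Take $|\theta|\le b/2$ and $\tau=\varepsilon^{1/3}$. Applying (A4) to step functions smoothed at scale $\tau$ shows that the empirical distribution function of the $\theta_e$ is $F_\nu+O(\tau)$.

If $|\theta_e-\theta|>\tau$, the events $S_e\le m(\sigma\theta)$ and $\theta_e\le\theta$ can disagree only when $|S_e-m(\Delta_e)|\ge\sigma\tau/(2\kappa)$. By Lemma 2, this happens for a fraction $O(\varepsilon/\tau^2)=O(\tau)$ of the synapses. So the fraction with $S_e\le m(\sigma\theta)$ is $F_\nu(\theta)+O(\tau)$.

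Now $F_\nu(\beta/(2\kappa))\le\frac12+\frac\beta2$ and $F_\nu(b/4)\ge\frac12+2\beta$. Therefore

$$m(\sigma\beta/(2\kappa))\le s_+\le m(\sigma b/4),$$

and symmetrically for $s_-$. The claims about $\hat\sigma$ and $\mu$ follow.

The score is a 1-Lipschitz function of $L/\hat\sigma$, and $\gamma(L/\hat\sigma)\le CT/\sigma$. So Lemma 1 gives (5). For (6), write

$$\hat\sigma(\mu(\theta_e)-r_e)=m(\Delta_e)-S_e=(y_e-S_e)-\xi_e.$$

The first bound is Lemma 2. For the second, use calibration for $y-S$, and (5) with $\Phi=y\chi(r)$ for $\xi$. Each contributes $O(\sigma\varepsilon)$, and we divide by $\hat\sigma$. ∎

We record three facts about a regular function $g$ on $[0,1]$:

$$\partial_\theta\mathbb E_\theta g=\sigma\int_0^1(g\circ\psi)'(x)\,p(x-\sigma\theta)\,dx, \tag{7}$$

$$|\mathbb E_\theta g-\mathbb E_{\theta'}g|\le\hat\sigma\,|\mu(\theta)-\mu(\theta')|\quad\text{for all }\theta,\theta', \tag{8}$$

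$$|\langle g(y)\rangle-\mathbb E_\theta g|\le C\sigma\quad\text{for }\theta\in I. \tag{9}$$

Equation (7) is direct differentiation. It implies (8), because $|(g\circ\psi)'|\le\psi'$. Then (9) follows from (5), (8) and $\langle|\theta_e|\rangle\le\kappa$.

**Lemma 4.** *For a candidate and a test, let $h(\theta)=\mathbb E_\theta\,\mathcal G\Psi(\cdot,\mu(\theta))$. Then*

$$\Big|\langle\mathcal G\Psi(y,r)\rangle-\int h\,\nu\Big|\le C\sigma\varepsilon.$$

*Proof.* Put $H(\theta,r)=\mathbb E_\theta\,\mathcal G\Psi(\cdot,r)$, which vanishes for $r\notin(0,1)$. For $k\le2$, the function $\partial_r^k\mathcal G\Psi$ is bounded by $C$ and is $C$-Lipschitz in $y$. By (5), we may replace $\langle\mathcal G\Psi\rangle$ by $\langle H(\theta_e,r_e)\rangle$.

**Size of $H$.** By (9) and the third condition on tests, $|\mathbb E_\theta\partial_r^k\Psi(\cdot,r)|\le C\sigma$ for $\theta\in I$ and $k\le3$. The first term of (3) has its own factor $\hat\sigma$. Together with (8), this gives, for $k\le2$,

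$$|\partial_r^kH(\theta,r)|\le C\sigma\ \ (\theta\in I),\qquad |\partial_r^kH(\theta,r)-\partial_r^kH(\theta',r)|\le C\sigma|\mu(\theta)-\mu(\theta')|\ \ (\theta,\theta'\in\mathbb R). \tag{10}$$

**Expansion.** Let $\Lambda(r)=(\partial_rH)(\mu^{-1}(r),r)$ on $[0,1]$, and $\Lambda=0$ elsewhere. By (10), $\Lambda/(C\sigma)$ is regular. We claim that for all $\theta$ and $r$,

$$|H(\theta,r)-h(\theta)-\Lambda(r)(r-\mu(\theta))|\le C\sigma\,(r-\mu(\theta))^2. \tag{11}$$

There are three cases.

- If $\theta\in I$, expand $H(\theta,\cdot)$ around $r$. Then use $|\partial_rH(\theta,r)-\Lambda(r)|\le C\sigma|\mu(\theta)-r|$.
- If $\theta\notin I$ and $r\notin[0,1]$, the left side is zero.
- If $\theta\notin I$ and $r\in[0,1]$, then $h(\theta)=0$ and $|r-\mu(\theta)|\ge c$. By (10) with $\theta'=\mu^{-1}(r)$, the left side is at most $C\sigma(1+|r-\mu(\theta)|)$, which suffices.

Averaging (11) and using both parts of (6) gives $\langle H(\theta_e,r_e)\rangle=\langle h(\theta_e)\rangle+O(\sigma\varepsilon)$.

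**Histogram.** By (7), the derivatives of $H$ of order at most two that involve $\theta$ are $O(\sigma)$. Since $h$ is supported in $I$, (10) now gives $\|h\|_{C^2}\le C\sigma$. Assumption (A4) finishes the proof. ∎

**Lemma 5.** *Let $V$ be the output of Step 2, and put $v(x)=V(\psi(x))f'(\psi(x))$ on $[0,1]$. There is a number $c_*$ with $|c_*|\le C$ such that*

$$\Big|\int_0^1(v-c_*)\,q\Big|\le C\varepsilon\quad\text{for all 1-Lipschitz }q\text{ with }q(0)=q(1)=0. \tag{12}$$

*Proof.* **The true geometry fits.** Let $V_*=1/f'$. For a test $\Psi$, the boundary condition on $\partial_y\Psi$ gives, both inside and outside the window,

$$\frac{d}{d\theta}\Big[\Psi(\psi(z+\sigma\theta),\mu(\theta))\,\nu(\theta)\Big]=\big(\sigma V_*\partial_y\Psi+\mu'\partial_r\Psi\big)\nu+\Psi\nu'.$$

The bracket is supported in $I$. Integrating over $\theta$ and against $p(z)\,dz$ shows that $\int h\nu=0$ for the triple

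$$V_*,\qquad U_*=\frac{\hat\sigma}\sigma\,\mu'\circ\mu^{-1},\qquad R_*=\frac{\hat\sigma}\sigma\,\frac{\nu'}\nu\circ\mu^{-1}.$$

By Lemma 3, this triple is a candidate once $C_0$ is large enough. Apply Lemma 4 first to this triple and then to the minimizer. The minimizer thus satisfies

$$\Big|\int h\,\nu\Big|\le C\sigma\varepsilon\quad\text{for every test}. \tag{13}$$

**A test that isolates $V$.** By approximation, we may take $q\in C^1$. Fix a nonzero smooth function $\chi\ge0$ supported in $[\frac14,\frac34]$. Define

$$\Psi_0(y,r)=\chi(r)\int_0^{f(y)}\frac{q(x)\,dx}{p(x-\sigma\mu^{-1}(r))},\qquad \Psi(y,r)=\Psi_0(y,r)-\mathbb E_{\mu^{-1}(r)}\Psi_0(\cdot,r).$$

Up to a constant factor, $\Psi$ satisfies the first two conditions on tests. For the third, (7) gives

$$\mathbb E_0\Psi(\cdot,r)=-\sigma\chi(r)\int_0^{\mu^{-1}(r)}\!\!\int_0^1\frac{q(x)\,p(x-\sigma\theta)}{p(x-\sigma\mu^{-1}(r))}\,dx\,d\theta.$$

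This has $C^3$ norm $O(\sigma)$. By (9), so does $\Psi^\circ$. Hence $c\Psi$ is a test.

By construction, $\mathbb E_\theta\Psi(\cdot,\mu(\theta))=0$ for all $\theta$, so $R$ drops out of $h$. Differentiating this identity gives $\mu'\,\mathbb E_\theta[\partial_r\Psi]=-\sigma\,\mathbb E_\theta[V_*\partial_y\Psi]$ at $r=\mu(\theta)$. Under $\mathbb E_\theta$, the dual weight has density $p(x-\sigma\theta)$, which cancels the denominator in $\Psi_0$. Therefore

$$h(\theta)=\hat\sigma\,\chi(\mu(\theta))\int_0^1\Big(v(x)-\frac{\sigma\,U(\mu(\theta))}{\hat\sigma\,\mu'(\theta)}\Big)q(x)\,dx.$$

Let $c_*$ be the average of the subtracted term under the weight $\chi(\mu(\theta))\nu(\theta)$. It is bounded and does not depend on $q$. The weight has total mass at least $c$, so (13) gives (12). ∎

**Proof of the bound in Theorem 1.** The function $g=v-c_*$ is bounded by $C$ and is $C$-Lipschitz. We use (12) three times.

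First, let $A=\sup|g|$. On some interval of length $cA$, $g$ has one sign and $|g|\ge A/2$. A tent function on that interval gives $A^3\le C\varepsilon$. Since $v\ge\kappa^{-2}$, it follows that $c_*\ge c$.

Second, let $q$ be $g$ truncated at $\pm\min(x,1-x)$. It is $C$-Lipschitz, $gq\ge0$, and $q=g$ except within distance $A$ of the endpoints. Hence $\int g^2\le\int gq+2A^3\le C\varepsilon$.

Third, let $G(x)=\int_0^xg$. Duality and integration by parts give

$$\inf_{a\in\mathbb R}\int_0^1|G-a|=\sup\Big\{\int_0^1Gq':\ |q'|\le1,\ \int_0^1q'=0\Big\}\le C\varepsilon.$$

Now $c_*/v=1-g/c_*+O(g^2)$, so

$$c_*\hat f(\psi(x))=\int_0^x\frac{c_*}{v}=x-\frac{G(x)}{c_*}+O(\varepsilon).$$

Substituting $x=f(w)$ shows that $c_*\hat f$ plus a constant is within $C\varepsilon$ of $f$ in $L^1[0,1]$. Since $\int|f-\int f|\ge1/(4\kappa)$, we conclude that $\operatorname{dist}(\hat f,f)\le C\varepsilon$. ∎

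## B Computation in polynomial time

Assume $\max_e|\Delta_e|\le1$ and $p\ge1/\kappa$ on $[-1,2]$.

**Step 1.** The proof of Lemma 2 still works if $L$ is restricted to a finite union of rays, provided one admissible pair has $Q\le C\sigma^2\varepsilon$. On a ray $\{aL:a\ge0\}$, problem (2) is a convex quadratic program in $a$ and the fitted values. So it suffices to list polynomially many rays, one of which is good. We adapt the argument of Kakade et al. (2011).

For each power of two $T'\in[K^{-1/2},2\sqrt K]$, start at $L^0=0$ and repeat the following $\lceil K^2\rceil$ times:

1. Let $u_t$ be the least-squares fit of $y$ to $L^t$ among nondecreasing $\kappa$-Lipschitz functions. It can be taken with values in $[0,1]$. Put $S^t=u_t(L^t)$.
2. Let $L^{t+1}$ be the Euclidean projection of $L^t+(y-S^t)/K$ onto $\{\gamma\le T'\}$.

Consider the run with $T\le T'<2T$. Since $\Delta$ lies in the ball,

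$$\|L^{t+1}-\Delta\|^2\le\|L^t-\Delta\|^2-\tfrac2K\langle(y-S^t)(\Delta-L^t)\rangle+K^{-2}.$$

Summing over $t$ shows that $\langle(y-S^t)(\Delta-L^t)\rangle\le1/K$ for some $t$.

Let $\tilde m$ agree with $m$ on $[-1,1]$ and have slope 1 outside, so that $1/\kappa\le\tilde m'\le\kappa$. For $0<\tau\le1/\kappa$, consider $u_t+\tau(\mathrm{id}-\tilde m^{-1}\circ u_t)$. Its difference quotients have the form $a(1-\tau a')+\tau$, with $a\in[0,\kappa]$ and $a'\in[1/\kappa,\kappa]$, so they lie in $[0,\kappa]$. Optimality of $u_t$ therefore gives $\langle(y-S^t)(L^t-\tilde m^{-1}(S^t))\rangle\le0$.

Add the two inequalities. With $F=\Delta-\tilde m^{-1}(S^t)$ and $d=\|S^t-m(\Delta)\|$, we have $\|F\|\le\kappa d$. Applying (4) to $F/C$ gives

$$d^2/\kappa\le\langle(m(\Delta)-S^t)F\rangle\le1/K+|\langle\xi F\rangle|\le1/K+C(T+d)/\sqrt K.$$

Hence $d^2\le C\sigma^2\varepsilon$, and the pair $(u_t(\cdot/\kappa),\kappa L^t)$ is good. The projections and norms are semidefinite programs. Solving them to inverse-polynomial accuracy changes only the constants.

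**Step 2.** Restrict $V,U,R$ and $\Psi$ to splines of degree four, tensor-product splines in the case of $\Psi$, on a grid of spacing $1/\lceil K\rceil$. Impose each derivative bound, including the one on $\Psi^\circ$, on the corresponding difference quotients of the B-spline coefficients. These linear constraints imply the original ones. Step 2 becomes a bilinear minimax problem over two polytopes of polynomial size, which is a linear program by duality.

Lemma 4 applies unchanged. In Lemma 5, replace the true triple and the special test by the splines whose coefficients are their grid values. To do so, extend $V_*$ by constants and reflect $\Psi$ evenly at $y=0,1$. The functions $U_*$ and $R_*$ are already defined on a neighbourhood of $[0,1]$.

These splines inherit the derivative bounds and change $\mathcal G\Psi$ by $O(1/K)$ uniformly. The difference quotients for $\Psi^\circ$ change by $O(1/K)$, which is small compared with $\hat\sigma$ and is absorbed by halving the test. Since $1/K\le\sigma\varepsilon$, Lemma 5 still holds. ∎

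## C Proofs for Section 4

In both parts of Theorem 2, one mirror map is $f_0(w)=w$. For any normalized $f_1$, $\operatorname{dist}(f_0,f_1)$ is at least the $L^1$ distance from $f_1$ to the affine functions. Two integrations by parts then give

$$\operatorname{dist}(f_0,f_1)\ge c\,\Big|\int_0^1f_1''(w)\,w^2(1-w)^2\,dw\Big|. \tag{14}$$

### C.1 Proof of Theorem 2(a)

Split the presynaptic neurons into $N$ groups of size $M=K/N$, so that $\varepsilon=1/(\sigma\sqrt M)$. The input patterns are the indicators of these groups. We carry out the following construction independently for each postsynaptic neuron and each group.

**Coupling.** Draw $\zeta_1,\dots,\zeta_M$ i.i.d. from the Gamma law with shape 6 and scale 1. Put $Z=\sum_j\zeta_j$ and $X=\sqrt M\log Z$. Let $Y$ be $X$ plus independent noise with a fixed smooth density $k$ supported in $[-\frac16,\frac16]$. Let $X'$ be a fresh draw from the conditional law of $X$ given $Y$. Define

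$$\omega=X'-X,\qquad \rho=e^{\omega/\sqrt M},\qquad \zeta'=\rho\,\zeta.$$

For Gamma variables, $\zeta/Z$ is independent of $Z$, and hence of $(X,X')$. Since $X'$ has the law of $X$, the entries of $\zeta'$ are again i.i.d. Gamma.

**The two learners.** The additive learner has $f_0(w)=w$, initial weights $\zeta'-1$ and change $\Delta=(\rho-1)/\varepsilon$. The multiplicative learner has

$$f_1(w)=\frac1{c_\varepsilon}\log\frac{1+\varepsilon(w+1)}{1+\varepsilon},\qquad c_\varepsilon=\log\frac{1+2\varepsilon}{1+\varepsilon}\in[\varepsilon/3,\varepsilon],$$

with initial weights $\zeta-1$ and change $\Delta=(\log\rho)/c_\varepsilon$. This is the negative entropy geometry for the physical weight $1+\varepsilon(w+1)$. Both learners end at

$$w=\rho\zeta-1+(\rho-1)/\varepsilon.$$

Both have the form (1), with one update per pattern. In each, the postsynaptic signal is a randomized function of the neuron's own initial response to that pattern. Since $f_1''\le-\varepsilon/9$ on $[0,1]$, (14) gives $\operatorname{dist}(f_0,f_1)\ge c\varepsilon$.

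**(A1)–(A3).** On $[0,1]$ we have $f_1'\in[\frac13,3]$ and $|f_1''|\le3$. The Gamma density is $C^4$ on $\mathbb R$ and decays exponentially. For $\zeta\ge0$, the inverse of $\zeta\mapsto f_1(\zeta-1)$ has first derivative at least $1/3$ and all derivatives at most $1+\zeta$. So (A2) holds in both models with an absolute constant.

In the two models, $\Delta/\sigma$ equals $\sqrt M(e^{\omega/\sqrt M}-1)$ and $\varepsilon\omega/c_\varepsilon$, respectively. Both lie in $[-1,1]$, because $|\omega|\le1/3$. Factoring $\Delta$ through the $N$ groups gives $\gamma(\Delta)\le\sigma\sqrt N$.

**(A4).** The density of $X$ is $\varrho(x)\propto\exp(6\sqrt Mx-e^{x/\sqrt M})$. At $X$, the first derivative of $\log\varrho$ equals $(6M-Z)/\sqrt M$, and the $j$th equals $-Z/M^{j/2}$ for $j\ge2$. Each moment of these variables is bounded uniformly in $M$. Hence $\int|\varrho^{(j)}|\le C$ for $j\le4$.

The density of $\omega$ at $t$ is

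$$\int\mathbb E\big[\varrho(X+t)\,k(y-X-t)\mid Y=y\big]\,dy.$$

Its $C^3$ norm is at most

$$C\int\max_{j\le3}\ \sup_{|x-y|\le1/6}|\varrho^{(j)}(x)|\,dy\le C\sum_{j\le4}\int|\varrho^{(j)}|\le C.$$

It is even, by exchangeability of $X$ and $X'$. Its value at $0$ is the expected squared $L^2$ norm of the conditional density of $X$ given $Y$. That density lives on an interval of length $1/3$, so the value is at least 3.

In each model, $\Delta/\sigma$ is an increasing function of $\omega$ that fixes $0$, has bounded derivatives and has slope bounded below. So its density $\nu$ meets the conditions in (A4). The histogram consists of $nN$ independent draws from $\nu$, with equal weights. The expected $L^1$ distance between the two distribution functions is at most $(nN)^{-1/2}\le\varepsilon$. Markov's inequality gives (A4) with probability at least $0.99$ when $\kappa\ge100$. ∎

### C.2 Proof of Theorem 2(b)

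Fix a smooth even density $\nu$ supported in $[-\frac12,\frac12]$ with $\nu(0)>0$. Let $\theta_i$ be its quantile at level $(i-\frac12)/n$. Take i.i.d. standard normal initial weights, and put $w_{ij}=w^0_{ij}+\sigma\theta_i$. Under $f_0$, the change is $\Delta_{ij}=\sigma\theta_i$, and $\gamma(\Delta)\le\sigma/2$.

Now let $f_1(w)=w+\frac{\sigma\varepsilon}{2\pi}\sin(\pi w)$ and $\Delta'=f_1(w)-f_1(w^0)$. Then $|\Delta'-\Delta|\le\sigma^2\varepsilon/4$. Every array satisfies $\gamma(A)\le\sqrt n\max_e|A_e|$, so

$$\gamma(\Delta')\le\sigma/2+T/4\le T.$$

The distribution functions of $\Delta/\sigma$ and $\Delta'/\sigma$ are within $1/n+\sigma\varepsilon/4\le2\varepsilon$ of that of $\nu$ in $L^1$. Since $f_1'\in[\frac12,\frac32]$ and the higher derivatives of $f_1$ are bounded, (A1) and (A2) hold. Finally, (14) gives $\operatorname{dist}(f_0,f_1)\ge c\sigma\varepsilon$. ∎

### C.3 Proof of Proposition 3

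Lemmas 1 and 2 use only (A1), (A2) and $\gamma(\Delta)\le T$. Apply them with $\sigma=1$ and $T=\max(1,\gamma(\Delta))$. They show that the histogram of $(y,S)$ converges to the law of $(\psi(z+\ell),m(\ell))$, where $\ell$ has the limiting law of $\Delta$ and is independent of $z$.

Since $p>0$, we have $m'>0$. Let $P$ be the distribution function of $p$. By continuity, the limit determines the conditional distribution function

$$F(w,s)=P\big(f(w)-m^{-1}(s)\big)$$

for all $w\in(0,1)$ and all $s\in(0,1)$ in the support of $m(\ell)$. At an accumulation point $s_0=m(\ell_0)$ of that support, it therefore determines both partial derivatives of $F$. As in Horowitz (1996), their ratio is

$$-\frac{\partial_wF(w,s_0)}{\partial_sF(w,s_0)}=m'(\ell_0)\,f'(w).$$

The normalization $f(0)=0$, $f(1)=1$ now determines $f$. ∎
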